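\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of Eigenvector Concentration on Anomalous Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral methods search for an anomalous subgraph in the leading eigenvectors of a graph's residuals matrix. Miller, Beard, Wolfe and Bliss justified this approach by proving that the principal eigenvector concentrates on the subgraph once the subgraph's spectral norm is large relative to the noise. Their proof bounds a quadratic form, solves the resulting inequality by squaring, selects a root, and estimates a radical. We show that one triangle inequality, applied to the rows of the eigenvalue equation that contain no signal, replaces all of these steps. The proof takes a few lines and invokes no perturbation theorem. It keeps the original hypothesis and shows that the unspecified constant in the theorem can be taken to be 1, which is optimal. It also improves the explicit bound obtained in the original proof.
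\end{abstract}

\begin{IEEEkeywords}
Subgraph detection, residuals matrix, eigenvector localization, spectral norm
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{any} questions about network data come down to finding a few entities that interact far more than expected. One way to look for them is to subtract the expected adjacency matrix from the observed one and inspect the leading eigenvectors of the difference. This succeeds when an eigenvector places most of its weight on the anomalous vertices, so it is important to know when that happens.

Miller, Beard, Wolfe and Bliss \cite{MBWB} built a detection framework on this idea, with spectral norms serving as signal and noise power. Their main theorem \cite[Theorem~3]{MBWB} uses these powers to bound the weight of the principal eigenvector outside the anomaly.

The purpose of this paper is to prove that theorem more simply. The signal contributes nothing to the rows of the matrix indexed by vertices outside the anomaly. In those rows, the noise alone must reproduce the eigenvector multiplied by a large eigenvalue. This is possible only if the eigenvector is small there, and taking norms turns the observation into a proof.

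Section~\ref{sec:model} sets up the problem. Section~\ref{sec:related} states the theorem of \cite{MBWB} and credits the ideas we borrow. Section~\ref{sec:bound} gives our version and an example showing that it is tight, and Section~\ref{sec:conclusion} concludes. The entire proof of the main theorem is Appendix~\ref{app:main}. Appendix~\ref{app:cor} serves only to compare the old and new explicit bounds.

\section{Problem Model}
\label{sec:model}
\subsection{Definitions and Notation}
We use the model of \cite{MBWB}. Graphs are undirected and unweighted, and self-loops are permitted. The background is a Bernoulli random graph on a vertex set $V$, with adjacency matrix $A$, arbitrary edge probabilities $P=\mathbb{E}[A]$, and residuals matrix $B=A-P$. A signal graph on $V_S\subset V$ is added by union. Let $\Ahat$ be the adjacency matrix of the signal edges that were not already present. The residuals matrix after embedding is then $B+\Ahat$.

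Let $\lambda$ be the largest eigenvalue of $B+\Ahat$, and let $u$ be any unit eigenvector for $\lambda$. Listing the vertices of $V_S$ first, write
\begin{equation}
B=\begin{bmatrix}B_S&B_{SN}\\ B_{SN}^T&B_N\end{bmatrix},
\qquad
u=\begin{bmatrix}u_S\\ u_N\end{bmatrix}.
\end{equation}
We assume $V_S\neq V$, since otherwise $u=u_S$ and there is nothing to prove. Vector norms are Euclidean and matrix norms are spectral. We abbreviate
\begin{equation}
g=\|\Ahat\|-\|B_N\|,\qquad s=\|B_S\|,\qquad c=\|B_{SN}\|.
\end{equation}
Thus $g$ is the margin of the signal over the noise outside the subgraph, $s$ is the noise inside it, and $c$ is the noise coupling the two parts.

\subsection{The Concentration Problem}
The standing hypothesis of \cite{MBWB} is
\begin{equation}
\|\Ahat\|>\|B_N\|+\|B_S\|,\quad\text{that is,}\quad g>s.
\label{eqn:hyp}
\end{equation}
It forces $\lambda>0$, by (\ref{eqn:lambda}) below. The problem is to bound $\|u_S\|^2=1-\|u_N\|^2$ from below in terms of $g$, $s$ and $c$, for every realization of the graph that satisfies (\ref{eqn:hyp}).

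\section{Related Work}
\label{sec:related}
When background and signal are both Erd\H{o}s--R\'enyi graphs, asymptotic eigenvector distributions have been used to analyze spectral detection \cite{KCA}. The following result instead applies to every Bernoulli background and at every size.

\begin{theorem}[Miller et al.\ \cite{MBWB}]
\label{thm:old}
Under (\ref{eqn:hyp}), $\|u_S\|^2\geq1-\eps$, where
\begin{equation}
\eps=O\left(\frac{g(s+c)+c^2}{g^2+c^2}\right).
\label{eqn:old}
\end{equation}
\end{theorem}

The only written proof we know of is in \cite[Appendix~B]{MBWB}. It first shows that $\lambda\geq\|\Ahat\|-s$, a step we retain. It then expands $u^T(B+\Ahat)u$ and bounds each term. With $\delta=\|u_S\|^2$, $\alpha=g+s$, $\beta=2c$ and $\gamma=s-g$, the outcome is
\begin{equation}
\alpha\delta+\beta\sqrt{\delta(1-\delta)}+\gamma\geq0.
\label{eqn:quad}
\end{equation}
Squaring, and checking which root of the resulting quadratic is the relevant one, gives $\delta\geq\delta_{\min}$, where
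\begin{equation}
\delta_{\min}=\frac{\beta^2-2\alpha\gamma-\sqrt{\beta^4-4\beta^2\gamma(\alpha+\gamma)}}{2(\alpha^2+\beta^2)}.
\label{eqn:deltamin}
\end{equation}
A further estimate of the radical leads to (\ref{eqn:old}). The details of the root selection and of this last estimate are left to the reader in \cite{MBWB}.

The device we use instead, taking norms in one block row of an eigenvalue equation, is classical, and we claim no credit for it. It underlies the block Gershgorin theorem \cite{FV} and the single-vector case of the Davis--Kahan $\sin\theta$ theorem \cite{DK}. Two later uses are especially close to ours. Nakatsukasa \cite[Lemma~2]{Nak} inverts a shifted diagonal block to show, in our notation, that $\|u_N\|$ is at most $c$ divided by the distance from $\lambda$ to the spectrum of $B_N$. Acharya et al.\ \cite[Appendix~D.2]{AJKSZ} apply the triangle inequality to a block row, as we do, to show that a top eigenvector cannot concentrate on a principal submatrix of small norm.

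Our contribution is to observe that this device gives Theorem~\ref{thm:old} almost immediately, and in a sharp form. One could also assemble a proof from the Perron--Frobenius theorem, eigenvalue comparison inequalities and either \cite{DK} or \cite{Nak}. The proof below needs none of these results, and it inverts no matrix.

\section{Concentration Bound}
\label{sec:bound}
\subsection{Main Result}
In place of (\ref{eqn:quad}), we obtain an inequality that is linear in $\|u_S\|$ and $\|u_N\|$, so there is no equation to solve.

\begin{theorem}
\label{thm:new}
Let $B$ be any real symmetric matrix, and let $\Ahat$ be symmetric, entrywise nonnegative, and zero outside $V_S\times V_S$. If (\ref{eqn:hyp}) holds, then
\begin{equation}
g\|u_N\|\leq s\|u_N\|+c\|u_S\|,
\label{eqn:linear}
\end{equation}
and consequently
\begin{equation}
\|u_S\|^2\geq1-\frac{g(s+c)+c^2}{g^2+c^2}.
\label{eqn:new}
\end{equation}
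\end{theorem}\noindent
Appendix~\ref{app:main} contains the proof. The matrices of Section~\ref{sec:model} are of the required form, so (\ref{eqn:new}) is Theorem~\ref{thm:old} with implied constant 1.

The empirical comparison in \cite{MBWB} uses the explicit quantity $\delta_{\min}$ rather than (\ref{eqn:old}). The shorter argument loses nothing at this level of precision either, as verified in Appendix~\ref{app:cor}.

\begin{corollary}
\label{cor:sharp}
Under the assumptions of Theorem~\ref{thm:new},
\begin{equation}
\|u_S\|^2\geq\frac{(g-s)^2}{(g-s)^2+c^2}\geq\delta_{\min}.
\label{eqn:sharp}
\end{equation}
The second inequality is strict unless $s=c=0$.
\end{corollary}

This form separates the roles of the noise terms. The noise inside and outside the subgraph only reduces the margin $g-s$. It is the coupling noise $c$ that moves weight off the subgraph. In particular, when $c=0$, (\ref{eqn:sharp}) gives the exact value $\|u_S\|^2=1$, whereas $\delta_{\min}=(g-s)/(g+s)$.

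\subsection{Tightness}
Three vertices suffice to show that the bounds are tight within the Bernoulli model. Let $V=\{1,2,3\}$ and $V_S=\{1,2\}$. Fix $\theta\in(0,\pi/2)$ and $r$ with $1/2<r<1/(1+\sin^2\theta)$. Put $e=(1,0,0)^T$, $w=(0,\cos\theta,\sin\theta)^T$, and
\begin{equation}
A=\begin{bmatrix}0&0&0\\0&1&1\\0&1&1\end{bmatrix},
\qquad B=r(ww^T-ee^T).
\end{equation}
The matrix $P=A-B$ assigns probability 0 to the edges $\{1,2\}$ and $\{1,3\}$, and its other entries lie in $(0,1)$. It therefore defines a Bernoulli graph that equals $A$ with positive probability.

Let the signal consist of self-loops at vertices 1 and 2. The second loop is already present, so $\Ahat=ee^T$ and
\begin{equation}
B+\Ahat=r\,ww^T+(1-r)\,ee^T.
\end{equation}
Since $r>1/2$, we have $u=\pm w$ and $\|u_S\|^2=\cos^2\theta$. The noise parameters are
\begin{equation}
g=1-r\sin^2\theta,\qquad s=r,\qquad c=r\sin\theta\cos\theta,
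\end{equation}
and (\ref{eqn:hyp}) holds by the choice of $r$.

As $r$ decreases to $1/2$, the ratio $c/(g-s)$ tends to $\tan\theta$, so the middle term of (\ref{eqn:sharp}) tends to $\cos^2\theta$. Equality in the first inequality of (\ref{eqn:sharp}) is therefore approached at every positive value of this ratio. If we then let $\theta\to\pi/2$, both $\|u_N\|^2$ and the fraction in (\ref{eqn:new}) tend to 1. Hence no constant smaller than 1 is valid in Theorem~\ref{thm:old}.

\section{Conclusion}
\label{sec:conclusion}
The concentration theorem of Miller et al.\ follows from one test vector and one triangle inequality. The argument also identifies the optimal constant and sharpens the explicit bound. Since it asks nothing of $B$ except symmetry, it applies as well when signal edges carry nonnegative weights, or when $P$ is replaced by a symmetric estimate and the noise powers are computed from that estimate. The bounds are worst-case statements, and stronger conclusions for typical realizations would require assumptions on the distribution of the noise.

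\appendices
\section{Proof of Theorem~\ref{thm:new}}
\label{app:main}
Take a unit vector $z$ supported on $V_S$ with $|z^T\Ahat z|=\|\Ahat\|$. Since $\Ahat$ is nonnegative, replacing the entries of $z$ by their absolute values gives $z^T\Ahat z\geq\|\Ahat\|$. Hence
\begin{equation}
\lambda\geq z^T(B+\Ahat)z\geq\|\Ahat\|-s.
\label{eqn:lambda}
\end{equation}
The rows of $(B+\Ahat)u=\lambda u$ outside $V_S$ read $\lambda u_N=B_{SN}^Tu_S+B_Nu_N$. Taking norms,
\begin{equation}
(\|\Ahat\|-s)\|u_N\|\leq c\|u_S\|+\|B_N\|\|u_N\|,
\end{equation}
which is (\ref{eqn:linear}). As $\|u_S\|,\|u_N\|\leq1$, the number $g\|u_N\|$ is at most $s+c$ and also at most $g$, while $c\|u_N\|\leq c$. Therefore
\begin{equation}
(g^2+c^2)\|u_N\|^2\leq g(s+c)+c^2,
\end{equation}
which is (\ref{eqn:new}).\hfill$\square$

\section{Proof of Corollary~\ref{cor:sharp}}
\label{app:cor}
By (\ref{eqn:hyp}) and (\ref{eqn:linear}), $(g-s)^2(1-\|u_S\|^2)\leq c^2\|u_S\|^2$. This rearranges to the first inequality in (\ref{eqn:sharp}).

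For the second, write the numerator of (\ref{eqn:deltamin}) as $K-R$, where $K=\beta^2-2\alpha\gamma>0$ and $R$ is the radical. Expanding gives $K^2-R^2=4\gamma^2(\alpha^2+\beta^2)$. Also $R\geq\beta^2$, because $\gamma<0$ and $\alpha+\gamma=2s\geq0$. Thus
\begin{equation}
\delta_{\min}=\frac{2\gamma^2}{K+R}\leq\frac{\gamma^2}{\beta^2-\alpha\gamma}=\frac{(g-s)^2}{g^2-s^2+4c^2}.
\end{equation}
The last denominator exceeds $(g-s)^2+c^2$ by $2s(g-s)+3c^2$. This difference is nonnegative, and it vanishes only when $s=c=0$.\hfill$\square$

\end{document}
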